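# Coverability: The Cost of a Spare Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverability, introduced by Chatterjee and Piterman, asks for a reactive system that produces every word of a required regular language. For systems that must also realize a deterministic Büchi automaton, they gave a sufficient condition and asked how much memory is needed. We determine the complexity of this problem for every fixed input alphabet and every fixed required language. Only three cases occur: polynomial time, EXPSPACE-complete, and undecidable. The case is read off the least weight distribution of the language, from the states at which the counting argument leaves a node unused. The worst-case memory is respectively polynomial, doubly exponential, and without a computable bound. Their own running example falls in the second case, where both lower bounds hold already for safety specifications. We also show that covering without a specification is NP-complete, matching their upper bound.

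## 1 Introduction

*Coverability and realizability.* Realizability bounds the behaviors of a system from above. Chatterjee and Piterman [CP18] added a bound from below: every word of a given language must be output on some input. Without a further specification, they characterized the coverable languages by *weight distributions*, which count the tree nodes needed at each state of an automaton. This places the problem in NP. With a deterministic Büchi specification they obtained a sufficient condition, whose memoryless version is also in NP. They did not obtain a complete condition, and they asked for bounds on memory. We show how far their results can be improved.

*Motivating example 1.* Figures 2 and 5 of [CP18] concern the prefixes of $(cb)^+\{a,b\}b$, to be covered with two inputs. The word $cb$ has three continuations, so it must be written on two nodes. These have four children, one of which is spare. We show that one spare node lets a specification run an arbitrary vector addition system. For this language, deciding whether a safety specification has a covering implementation is EXPSPACE-complete, and implementations may need doubly exponentially many states. By the space hierarchy theorem, no condition in NP, or even in PSPACE, is sound and complete for this example.

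*Motivating example 2.* Suppose that every word of $\{a,b\}^*$ is required. With two inputs no node is spare, and the problem for deterministic Büchi specifications takes polynomial time. With three inputs it is undecidable. If only the prefixes of $a^*b$ are required, it takes polynomial time with two inputs and is EXPSPACE-complete with three.

*Our results.* Fix the alphabets and a coverable language. Call a state of its automaton *loose* if the least weight distribution satisfies the inequality of that state strictly. Theorem 4 gives a trichotomy.

- If the language of every loose state branches only finitely often, the problem is in polynomial time.
- Otherwise, if these languages all grow polynomially, the problem is EXPSPACE-complete.
- If one of them grows exponentially, the problem is undecidable.

The theorem also bounds the memory in each case. Theorem 3 shows that, when the language is the input and there is no specification, coverability is NP-complete for all fixed numbers of inputs and outputs with $2\le|\Upsilon|<|\Sigma|$.

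*Coverability vs related problems.* We know of no published bounds for these problems beyond [CP18]. Coverage games [KS25] divide finitely many objectives among a given number of agents. Population control [BDGG17] moves tokens on an automaton, but the tokens do not multiply. Covering $a^*b$ says that something happens at every depth of a tree. Such properties are studied for model checking in [CD16].

Our lower bounds build on Lipton's theorem [Lip76], on Mayr's budget argument for lossy counter machines [May03], and on the prime-number encoding of [SM73]. Related systems of monotone integer inequalities are shown NP-hard in [Lag85, ER08]. Our upper bound uses the breakpoint construction [MH84] and Rackoff's induction [Rac78]. That induction is known to handle Büchi conditions on control states [Hab97]. Here it must handle a Büchi condition on every line of descent of individual tokens (Lemma 3).

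## 2 Background

**Systems.** Let $\Upsilon$ and $\Sigma$ be finite input and output alphabets, and let $k=|\Upsilon|$. A *system* is a labeling $\tau:\Upsilon^+\to\Sigma$ of the full $\Upsilon$-tree. The *output* of the node $v_1\cdots v_n$ is $\tau(v_1)\tau(v_1v_2)\cdots\tau(v_1\cdots v_n)$. Its *history* is the word over $\Upsilon\times\Sigma$ that pairs its inputs and outputs. The *size* of a system is the least number of states of a transducer generating it, and may be infinite.

A deterministic Büchi automaton (DBW) is $B=\langle\Upsilon\times\Sigma,S,\delta,s_0,F\rangle$ with $\delta$ partial. It is a *safety automaton* if $F=S$. A system *realizes* $B$ if $B$ accepts the history of every infinite path.

**Required Languages and Weights.** The required language $L$ is given by a deterministic automaton $\mathcal D=\langle\Sigma,Q,\eta,q_0\rangle$ with $\eta$ partial and all states reachable and accepting. We write $q\cdot u$ for the state reached from $q$ on $u$, and $L_q$ for the set of words for which it is defined. A system *covers* $L=L_{q_0}$ if every word of $L$ is the output of a node.

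In [CP18], $\mathcal D$ is a state-labeled transducer and the root of the tree also carries a letter. That letter is forced, so we omit it. The two presentations translate into each other in polynomial time.

**Theorem 1.** [CP18] *$L$ is coverable iff there are positive integers $w(q)$ with $w(q_0)=1$ and*
$$k\,w(q)\ \ge\sum_{\sigma\,:\,q\cdot\sigma\text{ defined}}w(q\cdot\sigma)\qquad\text{for all }q\in Q.\tag{1}$$
*Deciding this is in NP.*

Outside Section 3, $L$ is coverable and $w(q)$ denotes the least number of systems that together cover $L_q$. In a covering system, at least $w(q_0\cdot u)$ nodes have output $u\in L$, since their subtrees cover $L_{q_0\cdot u}$. For the same reason $w$ satisfies (1). Conversely, if $w'$ satisfies (1), then $w'(q)$ trees cover $L_q$ by dealing out children level by level. So $w$ is the least solution of (1).

**Counter Machines.** A *counter machine* has finitely many states, some of them accepting, and nonnegative counters that are initially zero. A transition increments a counter, decrements it (only if it is positive), resets it to zero, or does nothing. The machine is *live* if it has a *live run*, one that visits accepting states infinitely often. A machine without resets is a vector addition system with states (VASS).

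**Theorem 2.** [Lip76, Rac78] (see also [KMS⁺23]) *Reachability of a target control state in a VASS $V$ is EXPSPACE-hard. A reachable target is reachable in $2^{2^{\mathrm{poly}(|V|)}}$ steps. There are VASS $V_m$ of size $\mathrm{poly}(m)$ whose target is reachable, but not in fewer than $2^{2^m}$ steps.*

## 3 Hardness of Simple Covering

Inequality (1) appears to divide only by $k$. With cycles, it can divide by any number.

**Theorem 3.** *For all fixed alphabets with $2\le|\Upsilon|<|\Sigma|$, deciding whether the language of $\mathcal D$ is coverable is NP-complete.*

*Proof.* By Theorem 1 it suffices to prove hardness. A state $z$ with $k-1$ self-loops and transitions to $x$ and $y$ expresses $w(z)\ge w(x)+w(y)$. A state $z$ whose only transition leads to $x$ expresses $k\,w(z)\ge w(x)$.

Consider an inequality $d\,x\ge\sum_y c_y\,y$ with positive coefficients in binary. Choose $e\ge1$ least with $k^e\ge d$, and rewrite it as
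$$k^ex\ \ge\ (k^e-d)\,x+\sum_y c_y\,y .$$
Build the right side by doubling and adding, and join $x$ to the result by a path of $e$ single transitions. The auxiliary weights can be chosen iff the inequality holds. So any system with one such inequality per variable is expressed by an automaton of polynomial size.

The following problem is NP-hard [SM73]. Given $b_1,\dots,b_n$ and $m_1,\dots,m_n\ge2$ in unary, is there an $r$ with $r\not\equiv b_i\pmod{m_i}$ for all $i$? (Give each variable of a 3CNF formula a prime, forbid residues other than 0 and 1, and forbid one residue for each clause.)

Let $P=\prod_i m_i$ and $C=\sum_i(m_i-1)$, and let $[\cdot]$ denote a truth value. Use variables $o$, $r$, and $y_{i,a}$ for $0\le a<m_i$, with
$$\big(P(C+1)-1\big)\,o\ge r,\qquad (1+nP)\,r\ge P\sum_{i,a}y_{i,a},$$
$$m_i\,y_{i,a}\ge r+\big(a+[a\equiv-b_i \bmod m_i]\big)\,o .$$
The initial state is $o$, so $o=1$, and all states are reachable.

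We have $\sum_{a=0}^{m-1}\lceil(r+a)/m\rceil=r+m-1$. Replacing $a$ by $a+1$ raises a term by $[r+a\equiv0\bmod m]$. Hence, for given $r$, the least value of $\sum y_{i,a}$ is $nr+C+f(r)$, where $f(r)$ counts the $i$ with $r\equiv b_i\pmod{m_i}$. The system is therefore solvable iff some $r$ satisfies
$$P(C+f(r))\le r<P(C+1).$$
This forces $f(r)=0$. Conversely, $f$ has period $P$, so if it vanishes anywhere, it vanishes in $[PC,P(C+1))$. ∎

## 4 A Trichotomy for Büchi Specifications

Fix $\Upsilon$, $\Sigma$ and $\mathcal D$. A *solution* for a DBW $B$ is a system that covers $L$ and realizes $B$. The problem $\mathrm{Cov}(\mathcal D,\Upsilon)$ asks whether a given $B$ has a solution. We assume that $L$ is coverable, as otherwise the answer is always negative.

**Definition 1.** *A state is* loose *if (1) is strict at it for the least solution $w$. It is a* fork *if it lies on a cycle and has at least two outgoing transitions. It is a* double fork *if two of its outgoing transitions lie on cycles. The pair $(\mathcal D,\Upsilon)$ has*

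- type I *if no fork is reachable from a loose state;*
- type II *if a fork, but no double fork, is reachable from a loose state;*
- type III *if a double fork is reachable from a loose state.*

Every state counts as reachable from itself. No fork is reachable from $q$ iff $L_q$ consists of the prefixes of finitely many finite or infinite words. No double fork is reachable from $q$ iff $L_q$ grows polynomially. Types II and III require $k\ge2$, since one input cannot cover a branching language.

In the first motivating example, the state after $cb$ has weight 2 and its three successors have weight 1. It is a loose fork and there is no double fork, so the type is II. In the second example all weights are 1, and the state on the cycle is loose for $k=3$ but not for $k=2$.

**Theorem 4.** *Fix $\Upsilon$, $\Sigma$ and $\mathcal D$ such that $L$ is coverable.*

1. *In type I, $\mathrm{Cov}(\mathcal D,\Upsilon)$ is in polynomial time, and every solvable $B$ has a solution of size $\mathrm{poly}(|B|)$.*
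2. *In type II, it is EXPSPACE-complete. Every solvable $B$ has a solution of size $2^{2^{\mathrm{poly}(|B|)}}$, and some solvable $B_m$ of size $\mathrm{poly}(m)$ have no solution of size below $2^{2^m}$. Both lower bounds hold for safety automata.*
3. *In type III, it is undecidable, and there is no computable $f$ such that every solvable $B$ has a solution of size at most $f(|B|)$.*

### 4.1 Lower Bounds

The specification will declare some required words to be *holes*. Only certain descendants of a spare node, the *workers*, may output them. A worker that fills a hole leaves no offspring. Idle workers then represent a counter, and a hole that only they can fill decrements it. A hole that one of two workers must fill forces a choice between them.

**Lemma 1.** *Let $\mathcal M$ be a counter machine. Suppose that the type is III, or that it is II and $\mathcal M$ has no resets. One can construct in polynomial time a DBW $B$ such that:*

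1. *$B$ has a solution iff $\mathcal M$ is live.*
2. *If all states of $\mathcal M$ are accepting, $B$ is a safety automaton.*
3. *If $B$ has a solution of size $R$, then $\mathcal M$ has a live run in which, for every counter $c$, every segment without an increment of $c$ has at most $R$ decrements of $c$.*

*Proof.* We may assume that exactly two transitions leave each state of $\mathcal M$. To arrange this, duplicate single transitions, split larger choices by idle transitions, and let dead ends decrement an unused counter. Let $t_0$ be an extra idle transition into the initial state. Number the counters $1,\dots,n$ so that those that some transition resets are $1,\dots,\rho$.

*The spare node.* Let $p$ be a fork reachable from a loose state $q$, and a double fork in type III. Choose a nonempty word $\alpha$ with $p\cdot\alpha=p$ and a letter $b$, different from the first letter of $\alpha$, with $p\cdot b$ defined. In type III choose them so that $p\cdot\beta=p$ for some word $\beta$ starting with $b$.

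Choose $h\in L_p$ starting with $b$ such that $k^{|h|-1}\ge w(p\cdot h)$. To find it, extend $b$ until the word is long enough or reaches a dead end, whose weight is 1.

Take a covering system and a word $u_0$ with $q_0\cdot u_0=q$. Relabel the subtrees of $w(q)$ nodes with output $u_0$, giving $w(q\cdot\sigma)$ children the letter $\sigma$ and letting them cover $L_{q\cdot\sigma}$. As $q$ is loose, a child is left over. Label a path starting at this child by a nonempty word leading from $q$ to $p$. We obtain a system $\tau_0$ and a node $x_0$ with output $u$, where $q_0\cdot u=p$, such that the nodes outside the subtree of $x_0$ cover $L$. None of these objects depends on $\mathcal M$.

*Workers.* The *tasks* are $0,\dots,n$ and the *moves* are $\Gamma=\{0,\dots,\rho\}$. Put $\gamma(t)=c$ if transition $t$ resets $c$, and $\gamma(t)=0$ otherwise. Every *kind* of worker can perform certain tasks and has a list of *offspring*. Each entry of the list is a move together with a kind.

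| Kind | Tasks | Offspring |
|---|---|---|
| transition $t$ | $0$ | Under $\gamma(t)$: the two transitions leaving the target of $t$; a counter $c$ if $t$ increments $c$; a voucher $\bar c$ for each $c$ that $t$ does not decrement. Under each other move: $n+2$ jokers. |
| counter $c$ | $c$ | One counter $c$ under each move other than $c$. |
| voucher $\bar c$ | $c$ | None. |
| joker | all | $n+2$ jokers under each move. |

All kinds are *accepting* except the transitions with a non-accepting target.

Let $r$ be least such that no list has more than $k^r$ entries. Give the entries of each list distinct codes in $\Upsilon^{r|\alpha|}$. Define
$$e(\gamma)=\alpha^{n+1+r+\gamma}\beta\quad(\gamma<\rho),\qquad e(\rho)=\alpha^{n+1+r+\rho},$$
and extend $e$ to $\Gamma^*$ by concatenation. The word $\beta$ is not used if $\rho=0$. The words $e(\gamma)$ and the words $\alpha^jb$ for $0\le j\le n$ together form a prefix code.

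Fix an input letter $0$. The *block* of an entry with move $\gamma$ and code $z$ is the word over $\Upsilon\times\Sigma$ with output $e(\gamma)$ and input $0^{(n+1)|\alpha|}\,z\,0\cdots0$.

We define *worker histories* inductively. The history of $x_0$ in $\tau_0$ is one, with kind $t_0$ and *address* $\varepsilon$. Given one with address $g$, append the block of an entry $(\gamma,\kappa)$ in the list of its kind. The result has kind $\kappa$ and address $g\gamma$. This parsing is unique, and a worker history with address $g$ has output $u\,e(g)$.

A *task history* for $j$ is a worker history whose kind can perform $j$, followed by input $0^{j|\alpha|+1}$ with output $\alpha^jb$. In a system, a *worker* is a node with a worker history. It *performs* $j$ if the corresponding task history occurs below it. Every block begins with input $0^{(n+1)|\alpha|}$ and output $\alpha^{n+1}$. Hence:

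(∗) A worker performs at most one task, and if it performs one it has no offspring.

*The specification.* The *holes* are the words $u\,e(g)\,\alpha^jh$ with $g\in\Gamma^+$ and $0\le j\le n$. They belong to $L$. The automaton $B$ accepts an infinite word iff one of the following holds.

- (a) Some prefix is a task history.
- (b) No prefix of the output is a hole, and if infinitely many prefixes are worker histories, then infinitely many of these have an accepting kind.

One component of $B$ reads the history of $x_0$ and then tracks the current kind and the part of a block read so far. It enters a sink *done* on completing a task history, and a sink *off* on a mismatch. A second component detects holes and blocks the run, unless the first is in or is entering *done*. By the prefix property, no hole is completed strictly inside a task history.

The accepting states are those at *done*, at *off*, or at the end of a worker history of accepting kind. The size of $B$ is polynomial. If all kinds are accepting, every infinite run is accepting and we may take $F=S$. This proves item 2.

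⇐ Let $t_0t_1\cdots$ be a live run and put $g_i=\gamma(t_0)\cdots\gamma(t_{i-1})$. By induction on the address, we assign tasks to some workers and give every other worker all its offspring.

The workers at $g_{i+1}$ will be the two transitions following $t_i$, the vouchers of $t_i$, and counter workers. The number of kind $c$ will be the value of $c$ after $t_i$, plus one if $t_i$ decrements $c$. The transition other than $t_{i+1}$ performs task 0. Task $c$ is performed by the voucher $\bar c$ if there is one, and otherwise by a worker of kind $c$. This maintains the invariant.

Every other nonempty address has at least $n+2$ jokers. Of these, $n+1$ perform the tasks, and at least one remains to have offspring. An infinite line of workers either follows the run or eventually consists of counters or of jokers. So it contains infinitely many accepting kinds.

We now label the subtree of $x_0$. For a worker with offspring, write all its blocks. This is consistent, because the blocks agree on their first $(n+1+r)|\alpha|$ outputs and their inputs have diverged by then. For a worker performing $j$, write its task history and then write the rest of $h$ on all paths below it. Let $w(p\cdot h)$ of the resulting nodes cover $L_{p\cdot h}$.

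Give all remaining nodes below $x_0$ a letter $\star$ different from the last letter of $h$. Elsewhere keep $\tau_0$, except that a node whose output is a hole is relabeled $\star$, together with its descendants.

Words of $L$ that do not extend a hole are still covered as in $\tau_0$. The others are covered below task histories. Holes are output only on paths through task histories, and by (∗) there are no workers besides those planned. So the system is a solution.

⇒ Consider a solution. Each hole $u\,e(g)\,\alpha^jh$ is output on some path, which must be accepted through (a). By the prefix property, the task history on that path has address $g$ and task $j$. Thus every task is performed at every nonempty address.

We construct addresses $g_i$ at which there is no joker and exactly one transition worker, of kind $t_i$, has offspring. Put $g_0=\varepsilon$ and $g_{i+1}=g_i\gamma(t_i)$. At $g_0$ there is at most one worker. At $g_{i+1}$ there is no joker, and there are at most two transition workers, one of which performs task 0. So at each of these addresses at most one transition worker has offspring. One must have offspring, since otherwise task 0 could not be performed one move later.

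Let $m_i(c)$ count the workers of kind $c$ at $g_i$ that perform no task. The number of workers of kind $c$ at $g_{i+1}$ is at most $m_i(c)+1$ if $t_i$ increments $c$, is zero if $t_i$ resets $c$, and is at most $m_i(c)$ otherwise. If $t_i$ decrements $c$, there is no voucher $\bar c$ at $g_{i+1}$, so one of these workers performs task $c$. Then $m_i(c)\ge1$ and $m_{i+1}(c)\le m_i(c)-1$.

By induction, $t_0\cdots t_{i-1}$ is a run after which $c\ge m_i(c)$. By (∗), the path through the workers $t_i$ contains no task history. It is therefore accepted through (b), and the run is live.

For item 3, take a segment of this run that starts with $t_i$ and does not increment $c$. Each decrement of $c$ in it is paid by a descendant of a worker of kind $c$ at $g_i$. Along the addresses $g_{i+1},g_{i+2},\dots$, the descendants of one such worker form a single line, which pays at most once. Two such workers with identically labeled subtrees pay at the same time. So distinct decrements give distinct subtrees, and there are at most $R$ of them. ∎

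*Proof of the lower bounds in Theorem 4.* For type II, let $V$ be a VASS with a target state, and let $2^{2^\ell}$ be the bound of Theorem 2. To *weakly double* a counter $x$ (cf. [HP79]), repeat "decrement $x$, increment $y$ twice" any number of times, and then repeat "decrement $y$, increment $x$" any number of times. Here $y$ is an auxiliary counter.

The machine $\mathcal M$ sets fresh counters $x$ and $f$ to 1 and weakly doubles $x$ a total of $\ell$ times. It then repeats "decrement $x$, weakly double $f$" any number of times. This prelude has no infinite run and can end with $f=2^{2^\ell}$. Next, $\mathcal M$ runs $V$, decrementing $f$ before every step, and it may idle forever at the target. All states are accepting.

The machine is live iff the target is reachable, so Lemma 1 gives EXPSPACE-hardness for safety automata. For $V=V_m$, every live run decrements $f$ at least $2^{2^m}$ times after the prelude. Item 3 of the lemma gives the bound on size.

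For type III, take a deterministic Minsky machine with two counters that empties them before halting. Following [May03], let $\mathcal M$ first increment a budget counter any number of times. It then simulates the Minsky machine, paying for increments from the budget, refunding decrements to it, and replacing the zero branch of each test by a reset. On halting it resets both simulated counters, visits its only accepting state, and restarts the simulation.

If the Minsky machine halts, a large enough budget gives a live run. Conversely, in a live run the sum of the three counters, measured between simulated instructions, never increases. Once it is constant, resets affect only empty counters, and the next complete round is a correct halting computation. So the problem is undecidable.

Whether a given finite transducer is a solution is decidable. A computable bound on size would therefore decide the problem. ∎

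### 4.2 Upper Bounds

Delete from $B$ the states from which it is not realizable, and fix a positional realizing strategy on the rest. This takes polynomial time. If $s_0$ is deleted, there is no solution.

Let $q\in Q$ and let $x$ be a finite multiset over $S$. A *skeleton* for $(q,x)$ is a forest with one root for each element of $x$. Each node has at most one child in each direction of $\Upsilon$, and each non-root node has a letter. A node thus has a *word*, read from its root, and a *state*, computed by $\delta$ from the element at its root. We require that:

- all states are defined;
- the set of words is exactly $L_q$;
- every infinite branch visits $F$ infinitely often.

The *width* is the supremum, over all words, of the number of nodes with that word.

A solution exists iff $(q_0,\{s_0\})$ has a skeleton. In one direction, keep the nodes with output in $L$. In the other, supply the missing subtrees by the fixed strategy.

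**Lemma 2.** *Suppose that no double fork is reachable from $q$ and that $(q,x)$ has a skeleton. Then for some $x'\subseteq x$ the pair $(q,x')$ has a skeleton of width $2^{2^{\mathrm{poly}(|S|)}}$. If no fork is reachable from $q$, the width is bounded in terms of $\mathcal D$ alone.*

The proof is in Appendix B, and uses a lemma on nets from Appendix A.

*Proof of the upper bounds in Theorem 4.* Call $u\in L$ *tight* if no proper prefix of $u$ leads to a loose state. In a skeleton for $(q_0,\{s_0\})$, a tight word $u$ has exactly $w(q_0\cdot u)$ nodes. Indeed, if $q$ is not loose, then $w(q)$ nodes have at most $\sum_\sigma w(q\cdot\sigma)$ children, and each letter $\sigma$ needs $w(q\cdot\sigma)$ of them.

Every other word of $L$ extends a unique tight word that leads to a loose state. Apply Lemma 2 below each of these tight words. It follows that a solvable $B$ has a skeleton of width at most $W$, where $W$ is constant in type I and $2^{2^{\mathrm{poly}(|S|)}}$ in type II.

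Consider the following Büchi game. A position is a state $q$ with a multiset of between 1 and $W$ elements of $S\times\{0,1\}$. It is a *breakpoint* if all the bits are 1. The initial position is $q_0$ with the single element $(s_0,0)$.

The builder chooses, for each element and direction, a letter allowed by $\eta$ and $\delta$, or no child. Each letter $\sigma$ with $q\cdot\sigma$ defined must be used between 1 and $W$ times. The opponent picks such a letter, and play moves to $q\cdot\sigma$ with the children that carry it. A child has bit 1 iff its state is in $F$, or its parent has bit 1 and the old position was not a breakpoint. The builder wins at dead ends of $\mathcal D$ and on plays with infinitely many breakpoints. She loses if she has no move.

By König's lemma, an infinite play has finitely many breakpoints iff some infinite branch along its word visits $F$ finitely often. So the builder wins iff a skeleton of width at most $W$ exists. The number of positions is at most
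$$|Q|\cdot\min\{(2|S|+1)^W,\ (W+1)^{2|S|}\}.$$

A positional winning strategy gives a transducer. Its state is a position, one element of that position, and the last letter. Outside the skeleton it follows the fixed strategy. This gives both bounds on size. In type I each position has a bounded number of moves, so the game is solved in polynomial time.

In type II, positions and moves can be written in exponential space, with multiplicities in binary. For states reachable from a loose state, we find the winner by recursion over the strongly connected components of $\mathcal D$. At a state on no cycle, try all moves and letters.

On a cycle, the opponent has only one letter that stays in the component. The builder therefore wins iff some infinite sequence of moves along the cycle has infinitely many breakpoints and offers only winning positions on the other letters. This asks for a reachable accepting cycle in a doubly exponential graph whose edges are tested recursively. By Savitch's theorem, each of the at most $|Q|$ levels of recursion uses exponential space.

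Up to the first loose state, we may restrict the builder to positions at $q$ with exactly $w(q)$ elements. This leaves a game of polynomial size, whose terminal positions are evaluated as above. ∎

## 5 Conclusions and Future Work

The least weight distribution, introduced for covering alone, also determines the complexity of covering with a deterministic Büchi specification. For a fixed coverable language, a sound and complete criterion in NP exists exactly in type I. A computable bound on memory exists exactly in types I and II.

We have not treated parity or temporal-logic specifications in type II. It would also be useful to find natural classes of specifications for which type II is tractable.

## A Nets with Lines of Descent

A *net* has $K$ control states and $d$ places holding tokens. A transition goes from one control state to another, possibly the same. It either leaves all places unchanged, or removes one token from a place, its *source*, and adds at most $A\ge2$ tokens to other places. The added tokens are the *children* of the removed one, and the transition declares some of them *marked*. In every control state, a token can be discarded from any place.

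An *execution* is an infinite run together with a choice of the token removed at each step. It is *accepting* if every infinite line of descent contains infinitely many marked tokens. We count a token among its own ancestors.

**Lemma 3.** *Suppose that from some configuration there is an accepting execution that creates infinitely many tokens and eventually removes every token. Then from that configuration there is an accepting execution along $\pi_1\pi_2^\omega$, where $\pi_2$ removes some token, $\pi_2$ has total effect zero, and $|\pi_1\pi_2|\le(KA)^{2^{\mathrm{poly}(d)}}$.*

*Proof.* Let $I$ be a set of places. An *$I$-lasso* from a configuration is a path $\pi_1\pi_2$ along which the counts in $I$ stay nonnegative, such that $\pi_2$ returns to its first control state, has effect zero on all places, and removes some token. Counts outside $I$ may be negative. A place is *active* if $\pi_2$ touches it.

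The *graph* of the lasso has a vertex $(c,i)$ for each active place $c$ and each position $i$ of $\pi_2$, taken cyclically, such that $c\notin I$ or the count of $c$ at $i$ is positive. It has two sorts of edges:

- a waiting edge $(c,i)\to(c,i+1)$ whenever both ends are vertices;
- an edge $(c,i)\to(c',i+1)$ if the transition at $i$ has source $c$ and adds a token to $c'$. This edge is *marked* if one such token is.

The lasso is *fair* if every vertex ends a path that starts with a marked edge. Every vertex has an incoming edge from the preceding position, so it suffices to check this at position 0.

A fair $I$-lasso is also a fair $(I\setminus\{c\})$-lasso. Indeed, if $c$ is inactive the graph is unchanged. Otherwise the new vertices lie on a cycle of waiting edges through an old vertex.

*Step 1: a fair lasso exists when $I$ contains all places.* Fix a moment of the given execution. Consider the tokens then present and their descendants through unmarked children only. By König's lemma there are finitely many, and they are all eventually removed. After that, every token has a marked ancestor created after the fixed moment.

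Repeat this to get infinitely many moments. By Dickson's lemma, two of them have the same control state, with the counts at the later one at least those at the earlier one. Let $\pi_2$ be the segment between them, followed by discards of the surplus. It removes some token, since the tokens present at its start do not survive. Every place that is nonempty at its end held, just before the discards, a token with a marked ancestor created in the segment. That line of descent gives the required path.

*Step 2: a short fair lasso exists.* By induction on $i=|I|$, we find $\ell_i$ such that every configuration with a fair $I$-lasso has one of length at most $\ell_i$. Put $\ell_{-1}=1$ and $m=K(\ell_{i-1}+1)^d$. The *view* of a configuration is its control state and its counts in $I$. Whether a path is a fair $I$-lasso depends only on the initial view.

Suppose first that some count in $I$ exceeds $\ell_{i-1}$ along the lasso. Take the first such configuration and such a place $c$. By deleting cycles of views, its view is reached in at most $m$ steps. From it there is a fair $I$-lasso: finish the current part and use $\pi_2$ as the loop. So there is a fair $(I\setminus\{c\})$-lasso of length at most $\ell_{i-1}$. The count of $c$ stays positive along it, so it is an $I$-lasso with the same graph. The total length is at most $m+\ell_{i-1}$.

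Otherwise, the lasso stays within a set of at most $m$ views, and we shorten $\pi_1$ to length at most $m$. For the loop, extend views by two sets of places, both initially empty. The first contains the places touched so far. The second, $G$, contains the places that currently end a path starting with a marked edge. On a transition, $G$ loses the places of $I$ that become empty. It gains each place that receives a marked token, or receives a token from a source that was in $G$.

There are at most $m'=4^dm$ extended views. By fairness, after enough repetitions of $\pi_2$, the set $G$ contains every $c$ for which $(c,0)$ is a vertex. Any path of effect zero between the same two extended views is again the loop of a fair $I$-lasso.

We shorten this path as in [Rac78]. Keep the first visit to each extended view, and remove simple cycles from the stretches between and after these visits. At most $m'^2$ steps remain. The removed cycles have $\nu\le(2m'A+1)^d$ different effects. Their multiplicities solve $d$ linear equations whose coefficients and right sides have absolute value at most $a=m'^2A$.

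If such a system has a nonnegative integer solution, it has one with entries at most $\nu(da)^{2d+1}$ [Pap81]. Reinserting cycles accordingly gives a loop of length $(m'Ad)^{O(d)}$. Hence $\ell_i\le(KA\ell_{i-1})^{O(d^2)}$, and $\ell_d\le(KA)^{2^{\mathrm{poly}(d)}}$.

*Step 3: choosing the tokens.* Run $\pi_1\pi_2^\omega$ for a short fair lasso with $I$ containing all places. The counts are bounded, say by $R$. Keep the tokens of each place in a list, always remove the last one, and append new ones. After every step, shuffle each list uniformly and independently.

Trace back the ancestors of a fixed list entry in an active place during the periodic part. Given the later shuffles, the trace follows any prescribed incoming edge of the graph with probability at least $1/R$, through a marked token if the edge is marked. For waiting edges, this uses the fact that no transition adds to its source, so some token really stays.

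Let $H$ be the number of vertices. By fairness, in any $H$ steps the trace crosses the creation of a marked token with probability at least $R^{-H}$. Fix a time $t$ in the periodic part. The probability that some token in an active place at time $t+jH$ has no marked ancestor created after $t$ is at most $dR(1-R^{-H})^j$, which tends to 0.

So, almost surely, for every such $t$ there is a later time at which all tokens in active places have a marked ancestor created after $t$. An infinite line of descent eventually stays in active places. Hence almost every outcome is an accepting execution. ∎

## B Proof of Lemma 2

*Proof.* If no fork is reachable from $q$, then $L_q$ consists of the prefixes of finitely many words. Keep one branch for each, using König's lemma for the infinite ones.

In general we use induction over the components of $\mathcal D$ reachable from $q$. Each is a single state without a loop or a simple cycle. Let $N\ge1$ be a bound on width that is valid for all later components. Call $y$ *good* for $q'$ if $(q',y)$ has a skeleton. Goodness is preserved by adding elements. For $q'$ in a later component, it is therefore unaffected by capping multiplicities at $N$.

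If $q$ is on no cycle, keep for each letter at most $N$ children of the roots, with narrow skeletons below them. Keep only their parents as roots, or one root at a dead end. The width is at most $|\Sigma|N$. A cycle without exits has no fork and was treated above.

It remains to treat a cycle with an exit. Let $a_1a_2\cdots$ be the word read along it from $q$, and write $q^{(t)}=q\cdot a_1\cdots a_t$. A *spine node* has a word $a_1\cdots a_t$. An *exit node* has a word $a_1\cdots a_tb$ with $b\ne a_{t+1}$.

A *spine* is a forest of such nodes, consistent with $\eta$ and $\delta$, with roots from $x$, in which all infinite branches visit $F$ infinitely often and the following holds:

(E) For all $t$ and all $b\ne a_{t+1}$ with $q^{(t)}\cdot b$ defined, the states of the nodes with word $a_1\cdots a_tb$ form a good multiset for $q^{(t)}\cdot b$.

The given skeleton restricts to a spine. Conversely, a spine has spine nodes on every level, because exits recur. If it has at most $W'$ on each level, the induction hypothesis turns it into a skeleton of width at most $\max(W',N)$. So we look for a narrow spine.

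*Pieces.* The *sort* of a spine node on level $t$ with state $s$ is $(q^{(t)},s)$. There are at most $n=|Q||S|$ sorts. They form a graph with edges from $(q^{(t)},s)$ to $(q^{(t+1)},\delta(s,(v,a_{t+1})))$ for $v\in\Upsilon$. A sort $\theta$ is *recurrent* if it lies on a cycle of this graph. In that case, fix a closed walk through it of length $c_\theta$ with $n<c_\theta\le2n$.

A *piece* is a finite tree of spine and exit nodes, consistent with $\eta$ and $\delta$ and rooted at a spine node, in which all non-root nodes of recurrent sort are leaves. These leaves are its *buds*. The non-leaf nodes on a branch of a piece have distinct sorts. So a piece has depth at most $n$. It has at most $A=k^n$ buds and at most $A$ nodes on each level.

*The net.* There is a place $(\theta,i)$ for each recurrent sort $\theta$ and residue $i$ modulo $c_\theta$. There is also a start place for each $s\in S$, which initially holds one token for each copy of $s$ in $x$. Thus $d\le2n^2+n$.

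The control stores a clock $t$ modulo $(2n)!$ and whether $t=0$. For each of the levels $t+1,\dots,t+n$, each letter and each state, it stores the number of exit nodes recorded so far, capped at $N$. Thus $K\le2\,(2n)!\,(N+1)^{n|\Sigma||S|}$. Besides discards, there are two kinds of transition.

- *Plant* a piece with root sort $\theta$. Remove a token from $(\theta,t\bmod c_\theta)$, or from the start place of $s$ if $t=0$ and $\theta=(q,s)$. For each bud of sort $\theta'$ at depth $j$, add a token to $(\theta',(t+j)\bmod c_{\theta'})$. Mark it if the path to the bud, root excluded, visits $F$. Record the exit nodes.
- *Tick*. Check (E) for the recorded exit nodes of level $t+1$, and advance the clock.

Since $1\le j\le n<c_{\theta'}$, no planting adds to a place from which a planting at the same clock value can remove. In particular, no transition adds to its source. The net serves only to prove the bound and need not be computed.

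Cut the given spine into pieces at its non-root nodes of recurrent sort. At clock $t$, plant the pieces rooted on level $t$ and then tick. This execution satisfies the hypothesis of Lemma 3. We obtain an accepting execution along $\pi_1\pi_2^\omega$ with
$$\ell=|\pi_1\pi_2|\le(N+1)^{2^{\mathrm{poly}(n)}}.$$

The loop $\pi_2$ contains a tick. Otherwise its zero effect would exclude plantings, by the observation above, and then also discards, whereas $\pi_2$ removes a token.

*The narrow spine.* Take a root for each start token used in a planting, and attach its piece. Suppose that a bud of sort $\theta$ at depth $j$ is created at clock $t$, and its token is used in a planting at clock $t'\ge t$. Then $t'\equiv t+j\pmod{c_\theta}$ and $j<c_\theta$, so $t'-(t+j)$ is a nonnegative multiple of $c_\theta$. Attach to the bud a waiting path of that length, repeating the closed walk of $\theta$, and attach the new piece at its end. All other buds remain leaves.

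A piece planted at clock $t$ is now rooted on level $t$, so the ticks guarantee (E). An infinite branch passes through infinitely many pieces along a line of descent, so it visits $F$ infinitely often. The forest is therefore a spine.

At most $\ell$ transitions occur between consecutive ticks, so at most $(n+1)\ell$ pieces meet level $t$. Every other spine node on that level lies inside a waiting path, whose token is present at the tick from $t$ to $t+1$. The places other than start places never hold more than $\ell A$ tokens in total. Each level thus has at most
$$(n+2)\,\ell A\ \le\ (N+1)^{2^{\mathrm{poly}(n)}}$$
spine nodes. Iterating over at most $|Q|$ components gives width $2^{2^{\mathrm{poly}(|S|)}}$. ∎
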